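\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ps}{\mathcal{P}_{M-1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Reg}{\text{\rm D-Regret}_T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Proof of the Dynamic Regret Bound\\ for Adaptive Client Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A federated learning server contacts only a few clients in each round, and the way it samples them determines the variance of its updates. Zhao et al.\ learn the sampling distribution by online stochastic mirror descent (OSMD), keeping all probabilities above a floor. Their main theorem bounds the dynamic regret against any sequence of distributions, and most of its proof is spent on projecting that sequence above the floor. In this paper, we give a one-page proof with no such projection. It consists of two inequalities read off from the clipped form of the update, followed by a summation by parts. The resulting bound implies the original one, has smaller constants, and has a single floor error term that does not depend on the learning rate. We also extend the original bound to comparators chosen in hindsight, and we recover the convergence guarantee for mini-batch SGD.
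\end{abstract}

\noindent\textbf{Keywords:} federated learning, client sampling, dynamic regret, mirror descent

\section{Introduction}

In federated learning, a server minimizes an objective $F(w)=\sum_{m=1}^M\lambda_mF_m(w)$ whose $m$-th term depends on data held by client $m$. Since communication is expensive, in round $t$ the server draws only a multiset $S^t$ of $K$ clients, independently from a distribution $\hat p^t$. It collects their local updates $g^t_m$ and forms
\begin{equation}\label{eq:g}
g^t=\frac1K\sum_{m\in S^t}\frac{\lambda_m}{\hat p^t_m}\,g^t_m .
\end{equation}
The distribution that minimizes the variance of $g^t$ is unknown, and it drifts during training.

The OSMD Sampler of \citet{zhao2025} tracks this distribution by entropic mirror descent, subject to the floor $\hat p^t_m\ge\alpha/M$. Their Theorem~6, on which their convergence guarantees rest, bounds its regret against a moving comparator that need not respect the floor. The proof has two stages. Comparators above the floor are treated by the three-point identity for Bregman divergences and Pinsker's inequality. A general comparator is then replaced by a projected one, whose feasibility, loss and total variation are examined in turn. The authors single out the second stage as the main difficulty.

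We prove the theorem in one stage, by looking at the sampler instead of modifying the comparator. Suppose the scaled feedback in a round lies in $[0,h]$. Then clipping raises each log-probability by at most $h$, and it acts only on coordinates that end exactly at the floor. Its cost against any comparator is therefore at most $h$ times the comparator's deficit below the floor. The same description shows that a step moves at most $h/4$ of the probability mass, and all remaining terms telescope. The argument needs no auxiliary comparator, no three-point or Pythagorean relation, and neither Pinsker's nor Hoeffding's inequality.

\subsection{Notation}

Let $[M]=\{1,\dots,M\}$, let $\Ps$ be the set of distributions on $[M]$, and let $p^{\rm unif}$ be the uniform one. We take $M\ge2$, since the regret is zero for $M=1$. Logarithms and exponentials of vectors are entrywise, and $u_+=\max\{u,0\}$. For a fixed $\alpha\in(0,1]$, put
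\[
\eps=\alpha/M,\qquad \Lambda=\log(M/\alpha),\qquad \A=\Ps\cap[\eps,1]^M .
\]
The deficit of $q\in\Ps$ and the total variation of $q^{1:T}=(q^1,\dots,q^T)$ are
\[
\psi(q)=\sum_{m=1}^M(\eps-q_m)_+,\qquad \TV(q^{1:T})=\sum_{t=1}^{T-1}\|q^{t+1}-q^t\|_1 .
\]

\subsection{Organization of the Paper}

Section~\ref{sec:related} reviews earlier analyses, and Section~\ref{sec:setup} defines the problem and the sampler. The regret bounds are stated in Section~\ref{sec:regret} and applied to mini-batch SGD in Section~\ref{sec:sgd}. Section~\ref{sec:conclusion} concludes. The whole proof of the main theorem is in Appendix~\ref{app:main}; the rest of the appendix concerns the two additional results.

\section{Related Work}\label{sec:related}

This paper draws on work in adaptive importance sampling and in tracking on the simplex.

For importance sampling, \citet{namkoong2017}, \citet{salehi2017} and \citet{borsos2018} learned the distribution from bandit feedback and competed with a fixed comparator. \citet{elhanchi2020} obtained dynamic regret bounds under decreasing stepsizes. The sampler studied here, the bound \eqref{eq:original}, and Corollary~\ref{cor:sgd} are due to \citet{zhao2025}. The first stage of their proof follows the dynamic mirror descent analysis of \citet{hall2013}.

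For tracking, entropic projection onto $\A$ was introduced by \citet{herbster2001}. The shortest earlier analysis we know is that of \citet[Theorem~1]{cesa2012}, which starts from Hoeffding's lemma and sums by parts. Our summation by parts, with its constant $\Lambda/2$, is theirs. For linear losses in $[0,1]$, their bound has the stability term $\eta T/8$ and charges $\alpha T$ for the floor. The clipped form of the projection is also known \citep{herbster2001,robinson2021,gokcesu2022}; \citet{zhao2025} use it to implement their sampler. Closest to our argument, \citet{robinson2021} deduce from this form that projection increases the relative entropy from any comparator by at most $\log\frac1{1-\alpha}$. Neither this charge nor $\alpha T$ decreases as the comparator approaches $\A$, so these results do not give \eqref{eq:original}. What we add is a charge proportional to $\psi(q)$, which covers comparators inside and outside $\A$ at once.

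The general principles behind our two inequalities are standard. The first is a sensitivity bound by Lagrange multipliers \citep[Section~5.6]{boyd2004}. The second compares total variation distance with Hilbert's projective metric \citep[see][]{cohen2023}. We prove both directly. For comparators chosen in hindsight, we use the auxiliary iterates of \citet{nemirovski2009}, which \citet{pedramfar2024} apply to moving comparators.

\section{Adaptive Client Sampling}\label{sec:setup}

We recall the online problem and the algorithm of \citet{zhao2025}.

\subsection{The Online Learning Problem}

Let $(\F_t)$ be the filtration in which $\F_t$ records everything generated before $S^t$ is drawn, and write $\E_t=\E[\,\cdot\mid\F_t]$. Local computation is independent of the draw, so we regard all local updates of round $t$ as $\F_t$-measurable. With $a^t_m=\lambda_m^2\|g^t_m\|_2^2$ and $J^t=\sum_m\lambda_mg^t_m$, we have
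\begin{equation}\label{eq:loss}
\E_t\|g^t\|_2^2=l_t(\hat p^t)+\Big(1-\frac1K\Big)\|J^t\|_2^2,
\qquad\text{where}\quad l_t(q)=\frac1K\sum_{m=1}^M\frac{a^t_m}{q_m}.
\end{equation}
We use the conventions $0/0=0\cdot\infty=0$ and $a/0=\infty$ for $a>0$. The server observes $a^t_m$ only for $m\in S^t$. Its dynamic regret against $q^{1:T}\in\Ps^T$ is
\[
\Reg(q^{1:T})=\E\sum_{t=1}^T\big(l_t(\hat p^t)-l_t(q^t)\big).
\]
In the regret analysis, $a^t$ may be any nonnegative $\F_t$-measurable vector. We set
\[
a^t_{\max}=\max_m a^t_m,\qquad Q_t=\frac{a^t_{\max}}{K\eps^3}=\frac{M^3a^t_{\max}}{K\alpha^3},
\]
and take $\E Q_t^2<\infty$, since otherwise the bounds below are infinite.

\subsection{OSMD Sampler}

For $p\in\A$ and $x\in\mathbb R^M$, the entropic mirror step is
\begin{equation}\label{eq:step}
U(p,x)=\operatorname*{arg\,min}_{r\in\A}\Big\{\sum_{m=1}^M\Big(r_m\log\frac{r_m}{p_m}-r_m+p_m\Big)-\ip xr\Big\}.
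\end{equation}
Let $N^t_m\le K$ be the multiplicity of $m$ in $S^t$. Given a learning rate $\eta>0$, OSMD Sampler sets
\[
\hat p^1=p^{\rm unif},\qquad \hat p^{t+1}=U(\hat p^t,x^t),\qquad x^t_m=\frac{\eta\,a^t_mN^t_m}{K^2(\hat p^t_m)^3}.
\]
The last iterate $\hat p^{T+1}$ is used only in the analysis. Since $\E_tN^t_m=K\hat p^t_m$,
\begin{equation}\label{eq:feedback}
x^t\in[0,\eta Q_t]^M\qquad\text{and}\qquad \E_tx^t=-\eta\nabla l_t(\hat p^t).
\end{equation}

\section{Regret Analysis of OSMD Sampler}\label{sec:regret}

The bound of \citet[Theorem~6]{zhao2025} reads
\begin{multline}\label{eq:original}
\Reg(q^{1:T})\le\frac{\log M}{\eta}+\frac{2\log(M/\alpha)}{\eta}\,\E\big[\TV(q^{1:T})\big]
+\frac{\eta M^6}{2K^2\alpha^6}\sum_{t=1}^T\E\big[(a^t_{\max})^2\big]\\
+\frac{8\log(M/\alpha)}{\eta}\sum_{t=1}^T\E\big[\psi(q^t)\big]
+\frac1K\sum_{t=1}^T\E\big[\phi(q^t)\,l_t(q^t)\big].
\end{multline}
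Here $\phi=\omega/(1-\omega(1-\eps))$ with $\omega=\psi/(1-\alpha+\psi)\in[0,1]$. We need only that $\phi\ge0$.

The comparator may be random. We call it \emph{adapted} if each $q^t$ is $\F_t$-measurable. This includes all deterministic sequences and the per-round minimizers of $l_t$. It is the setting of the original proof, which holds $q^t$ fixed when averaging over $S^t$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\eta>0$, every $\alpha\in(0,1]$ and every adapted $q^{1:T}\in\Ps^T$, OSMD Sampler satisfies
\begin{equation}\label{eq:new}
\Reg(q^{1:T})\le\frac{\log M}{\eta}+\frac{\log(M/\alpha)}{2\eta}\,\E\big[\TV(q^{1:T})\big]
+\frac\eta4\sum_{t=1}^T\E\big[Q_t^2\big]+\sum_{t=1}^T\E\big[Q_t\,\psi(q^t)\big].
\end{equation}
The right side of \eqref{eq:new} is at most that of \eqref{eq:original}. In particular, \eqref{eq:original} holds.
\end{theorem}

\begin{proof}
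The step \eqref{eq:step} has the form $p_m\mapsto\max\{\eps,p_me^{x_m-c}\}$. The last term of \eqref{eq:new} pays for taking the maximum, the third pays for the mass that moves, and the first two come from summation by parts. The full argument is in Appendix~\ref{app:main}.
\end{proof}

The floor enters \eqref{eq:new} through a single error term, which vanishes on $\A$ and does not involve $\eta$. For a fixed comparator outside $\A$, bounded feedback, and $\eta$ of order $T^{-1/2}$, this term is $O(T)$, whereas the fourth term of \eqref{eq:original} has order $T^{3/2}$. Linear growth is unavoidable, as one sees from a constant loss whose unique minimizer lies outside $\A$.

The last term of \eqref{eq:original} turns out to be unnecessary. This also closes a small gap in the original proof. Its comparison of losses yields $\sum_t\phi(q^t)l_t(q^t)$ without the leading $1/K$, because that factor is already part of $l_t$. Theorem~\ref{thm:main} gives the inequality as printed.

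One may also ask about comparators that depend on current or future samples. The original proof does not cover them, but the room between \eqref{eq:new} and \eqref{eq:original} is enough to do so.

\begin{theorem}\label{thm:hindsight}
The bound \eqref{eq:original} holds, even without its last term, for every random $q^{1:T}\in\Ps^T$, adapted or not.
\end{theorem}

\begin{proof}
We apply the same inequality for the floor to a second copy of the update, driven by the sampling noise. The details are in Appendix~\ref{app:hindsight}.
\end{proof}

\section{Application of OSMD Sampler to Mini-batch SGD}\label{sec:sgd}

We now recover the convergence guarantee of \citet[Theorem~4]{zhao2025}. Let $\lambda_m=1/M$ and $K\le M$. Each client holds a finite data set, and $g^t_m$ is the average of the gradients at $w^t$ of $B$ examples drawn independently and uniformly from it. Starting from a fixed $w^1$, the server sets $w^{t+1}=w^t-\mu g^t$, with $g^t$ as in \eqref{eq:g} and $\hat p^t$ given by OSMD Sampler.

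\begin{assump}\label{ass:sgd}
Each $\nabla F_m$ is $L$-Lipschitz, and $D=F(w^1)-\inf F$ is finite. At every $w$, the gradient of a random example of client $m$ has mean $\nabla F_m(w)$, variance at most $\sigma^2$, and norm at most $G$.
\end{assump}

Let $V(q,w)=M^{-2}\sum_m\|\nabla F_m(w)\|_2^2/q_m-\|\nabla F(w)\|_2^2$. For a budget $\beta\ge0$, the dynamic heterogeneity of \citet{zhao2025} is
\begin{equation}\label{eq:zeta}
\zeta^2=\frac1T\sup_{w^1}\inf_{q^1}\cdots\sup_{w^T}\inf_{q^T}\sum_{t=1}^TV(q^t,w^t),
\end{equation}
where $q^t$ ranges over the points of $\A$ with $\TV(q^{1:t})\le\beta$. Put
\[
Q=\frac{MG^2}{K\alpha^3},\quad C=\frac12\log M+\beta\Lambda,\quad
b_1=\frac{\sigma^2}{KB\alpha},\quad b_2=\frac{\zeta^2}{K},\quad b_3=Q\sqrt{\frac CT}.
\]

\begin{corollary}\label{cor:sgd}
Under Assumption~\ref{ass:sgd}, let $\eta=(2/Q)\sqrt{C/T}$ and $\mu=\min\{1/L,\sqrt{D/(LT\max_ib_i)}\}$. Then
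\[
\frac1T\sum_{t=1}^T\E\|\nabla F(w^t)\|_2^2\le\frac{2DL}{T}
+4\sqrt{\frac{DL}{T}}\Big(\sqrt{b_1}+\sqrt{b_2}+\sqrt{b_3}\Big).
\]
\end{corollary}

\begin{proof}
Insert \eqref{eq:loss} and Theorem~\ref{thm:main} into the descent argument of \citet{ghadimi2013}; see Appendix~\ref{app:sgd}.
\end{proof}

The learning rate, the stepsize and the four terms are those of the original result, with the absolute constants made explicit.

\section{Conclusion}\label{sec:conclusion}

We proved the dynamic regret bound for OSMD Sampler directly from the clipped form of its update. Charging the clipping to the comparator's deficit removes the projection stage and strengthens the bound. We did not improve the factor $M^3/\alpha^3$ in $Q_t$, which comes from the worst-case size of the feedback. Finding the right dependence on $M$ and $\alpha$ is a natural next step.

\appendix

\section{Technical Proofs}

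\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with the two inequalities for a single step.

\begin{lemma}\label{lem:step}
Let $p\in\A$, $x\in[0,h]^M$, $p'=U(p,x)$ and $d=\log p'-\log p$. For every $q\in\Ps$,
\[
\text{\rm(a)}\quad\ip{x-d}{q-p'}\le h\,\psi(q),\qquad\qquad
\text{\rm(b)}\quad\ip{x}{p'-p}\le h^2/4 .
\]
\end{lemma}

\begin{proof}
The sum $\sum_m\max\{\eps,p_me^{x_m-c}\}$ is continuous in $c$, is at least $1$ at $c=0$, and is at most $1$ at $c=h$. Choose $c\in[0,h]$ at which it equals $1$. For the moment, define $p'\in\A$, and with it $d$, by
\begin{equation}\label{eq:clip}
p'_m=\max\{\eps,\;p_me^{x_m-c}\}.
\end{equation}

(a) Let $\nu_m=d_m-x_m+c\ge0$ be the amount by which clipping raises the $m$-th logarithm. If $\nu_m>0$, then $p'_m=\eps\le p_m$, so $d_m\le0$ and $\nu_m\le c\le h$. Since $q$ and $p'$ have the same total mass,
\[
\ip{x-d}{q-p'}=\ip{\nu}{p'-q}=\sum_m\nu_m(\eps-q_m)\le h\,\psi(q).
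\]
For $q\in\A$ this says $\ip{d-x}{q-p'}\ge0$. The strictly convex objective in \eqref{eq:step} has gradient $d-x$ at $p'$, so $p'$ is indeed $U(p,x)$.

(b) Assume $p'\ne p$. Let $s$ and $s'$ be the masses that $p$ and $p'$ give to $\{m:p'_m>p_m\}$, so that $0<s<s'<1$. By \eqref{eq:clip} and $\eps\le p_m$, we have $e^{-c}p_m\le p'_m\le e^{h-c}p_m$ for all $m$. Hence
\[
4(s'-s)\le\int_s^{s'}\frac{\mathrm du}{u(1-u)}=\log\frac{s'}{s}+\log\frac{1-s}{1-s'}\le(h-c)+c=h,
\]
and $\ip x{p'-p}\le h(s'-s)\le h^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Add (a) and (b), and use $\ip d{p'}\ge\sum_m(p'_m-p_m)=0$, which follows from $\log u\ge1-1/u$. With $h_t=\eta Q_t$, this gives, in round $t$,
\begin{equation}\label{eq:round}
\ip{x^t}{q^t-\hat p^t}\le\ip{q^t}{\log\hat p^{t+1}-\log\hat p^t}+h_t^2/4+h_t\psi(q^t).
\end{equation}
By \eqref{eq:feedback}, adaptedness and the convexity of $l_t$,
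\[
\E_t\ip{x^t}{q^t-\hat p^t}=\eta\ip{\nabla l_t(\hat p^t)}{\hat p^t-q^t}\ge\eta\big(l_t(\hat p^t)-l_t(q^t)\big).
\]
Since $\hat p^1$ is uniform, summation by parts gives
\begin{align}
\sum_{t=1}^T\ip{q^t}{\log\hat p^{t+1}-\log\hat p^t}
&=\ip{q^T}{\log(M\hat p^{T+1})}+\sum_{t=1}^{T-1}\ip{q^{t+1}-q^t}{-\log\hat p^{t+1}}\notag\\
&\le\ip{q^T}{\log(M\hat p^{T+1})}+\frac\Lambda2\,\TV(q^{1:T}).\label{eq:parts}
\end{align}
The inequality holds because $-\log\hat p^{t+1}\in[0,\Lambda]^M$ and the positive entries of $q^{t+1}-q^t$ sum to $\frac12\|q^{t+1}-q^t\|_1$. The first term of \eqref{eq:parts} is at most $\log M$. Summing \eqref{eq:round} over $t$, taking expectations and dividing by $\eta$ proves \eqref{eq:new}.

Finally, $\psi\le1\le8\Lambda$, so
\[
Q_t\psi(q^t)\le\frac{\eta Q_t^2}{4}+\frac{\psi(q^t)^2}{\eta}\le\frac{\eta Q_t^2}{4}+\frac{8\Lambda}{\eta}\,\psi(q^t).
\]
Thus the right side of \eqref{eq:new} is at most the sum of the first four terms of \eqref{eq:original}. The fifth term is nonnegative.
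\end{proof}

\subsection{Proof of Theorem~\ref{thm:hindsight}}\label{app:hindsight}

This extension uses Hoeffding's lemma \citep{hoeffding1963}: if $p\in\Ps$ and $x\in[0,h]^M$, then $\log\ip p{e^x}\le\ip px+h^2/8$. Write $h_t=\eta Q_t$ and $\psi_t=\psi(q^t)$.

We first derive a pathwise bound for any run $r^1=p^{\rm unif}$, $r^{t+1}=U(r^t,y^t)$, in which the entries of $y^t$ lie in an interval of length $k_t$. Put $d^t=\log r^{t+1}-\log r^t$. Adding a constant to all entries of $x$ changes neither $U(p,x)$ nor the left side of Lemma~\ref{lem:step}(a). That inequality and Jensen's inequality therefore give
\[
\ip{y^t-d^t}{q^t}\le\ip{y^t-d^t}{r^{t+1}}+k_t\psi_t\le\log\ip{r^t}{e^{y^t}}+k_t\psi_t .
\]
For $r\in\A$, the numbers $\log(Mr_m)$ lie in $[\log\alpha,\log M]$, and their sum is at most $\sum_m(Mr_m-1)=0$. Hence
\[
\ip{q^T}{\log(Mr)}\le\sum_m(q^T_m-\eps)\log(Mr_m)\le(1-\alpha+\psi_T)\log M+\psi_T\log\frac1\alpha .
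\]
Combining these bounds with \eqref{eq:parts}, applied to $(r^t)$, we obtain
\begin{equation}\label{eq:path}
\sum_{t=1}^T\ip{y^t}{q^t}\le\Gamma+\sum_{t=1}^T\Big(\log\ip{r^t}{e^{y^t}}+k_t\psi_t\Big),
\end{equation}
where $\Gamma=(1-\alpha)\log M+\Lambda\psi_T+\frac\Lambda2\TV(q^{1:T})$.

We use \eqref{eq:path} twice. For $y^t=x^t$, Hoeffding's lemma gives
\begin{equation}\label{eq:run1}
\sum_{t=1}^T\ip{x^t}{q^t-\hat p^t}\le\Gamma+\sum_{t=1}^T\big(h_t^2/8+h_t\psi_t\big).
\end{equation}
Next let $\xi^t=\E_tx^t-x^t$. We have $\E_tx^t_m=\eta a^t_m/(K(\hat p^t_m)^2)\le\eps h_t$ and
\[
-\xi^t_m=\frac{\eta a^t_m}{K(\hat p^t_m)^3}\Big(\frac{N^t_m}{K}-\hat p^t_m\Big)\le(1-\eps)h_t .
\]
So the entries of $\xi^t$ lie in $[-(1-\eps)h_t,\eps h_t]$, and $\E_t(x^t_m)^2\le\eps h_t^2$. From $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and $1+u\le e^u$, it follows that
\[
\E_te^{\xi^t_m/\alpha}\le\exp\big(\eps h_t^2/(2\alpha^2)\big).
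\]
Take $y^t=\xi^t/\alpha$ and $k_t=h_t/\alpha$. The resulting $r^t$ is $\F_t$-measurable, so Jensen's inequality gives $\alpha\,\E_t\log\ip{r^t}{e^{y^t}}\le h_t^2/(2M)\le h_t^2/4$. Since $\E_t\ip{\xi^t}{\hat p^t}=0$, multiplying \eqref{eq:path} by $\alpha$ yields
\begin{equation}\label{eq:run2}
\E\sum_{t=1}^T\ip{\xi^t}{q^t-\hat p^t}\le\E\Big[\alpha\Gamma+\sum_{t=1}^T\big(h_t^2/4+h_t\psi_t\big)\Big].
\end{equation}

By convexity, $\eta(l_t(\hat p^t)-l_t(q^t))\le\ip{x^t+\xi^t}{q^t-\hat p^t}$ on every sample path. Add \eqref{eq:run2} to the expectation of \eqref{eq:run1}, and use $2h_t\psi_t\le h_t^2/8+8\psi_t^2$ and $\alpha\le1$. We get
\[
\eta\,\Reg(q^{1:T})\le\E\Big[\log M+\Lambda\,\TV(q^{1:T})+2\Lambda\psi_T+\sum_{t=1}^T\big(h_t^2/2+8\psi_t^2\big)\Big].
\]
Some entry of $q^t$ is at least $\eps$, so $\psi_t\le1-1/M\le\frac34\log M\le\frac34\Lambda$. The middle inequality holds at $M=2$, and its slack increases with $M$. Thus $8\psi_t^2\le6\Lambda\psi_t$, and the terms involving $\psi$ total at most $8\Lambda\sum_t\psi_t$. Dividing by $\eta$ completes the proof.\qed

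\subsection{Proof of Corollary~\ref{cor:sgd}}\label{app:sgd}

If $D=0$, the iterates stay at a minimizer, so assume $D>0$. Fix $\rho>0$. Given $w^{1:t}$ and $q^{1:t-1}$, choose $q^t$ to attain the corresponding infimum in \eqref{eq:zeta} within $\rho$. The iterates take finitely many values, so these choices are measurable. On every path,
\[
q^t\in\A,\qquad\TV(q^{1:T})\le\beta,\qquad\sum_{t=1}^TV(q^t,w^t)\le T(\zeta^2+\rho).
\]
Since $Q_t\le Q$, Theorem~\ref{thm:main} gives $\Reg(q^{1:T})\le2C/\eta+\eta TQ^2/4=\frac32Tb_3$.

The point $q^t$ is fixed before the examples of round $t$ are drawn. Using $q^t_m\ge\alpha/M$ and $\sigma^2/(MB)\le b_1$, we have
\[
\E\,l_t(q^t)\le\frac1K\E\big[V(q^t,w^t)+\|\nabla F(w^t)\|_2^2\big]+b_1,\qquad
\E\|J^t\|_2^2\le\E\|\nabla F(w^t)\|_2^2+b_1 .
\]
Let $H=\sum_t\E\|\nabla F(w^t)\|_2^2$ and $b=b_1+b_2+b_3$. Summing \eqref{eq:loss} and letting $\rho\to0$ gives $\sum_t\E\|g^t\|_2^2\le H+2Tb$.

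Since $F$ is $L$-smooth and $\E[g^t\mid w^t]=\nabla F(w^t)$,
\[
\E F(w^{t+1})\le\E F(w^t)-\mu\,\E\|\nabla F(w^t)\|_2^2+\frac{L\mu^2}{2}\,\E\|g^t\|_2^2 .
\]
Summing over $t$ gives $\mu H\le D+\frac12L\mu^2(H+2Tb)$. As $L\mu\le1$, we conclude that $H/T\le2D/(\mu T)+2L\mu b$. The result follows from $1/\mu\le L+\sum_i\sqrt{LTb_i/D}$ and $L\mu b_i\le\sqrt{DLb_i/T}$.\qed

\end{document}
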